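# On the failure of converse duality for weakly convex programs with unique stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n\ge3$ and every $\delta>0$ we construct a program on $\mathbb R^n$, with a $(-\delta)$-convex objective and one affine constraint, whose Lagrangian has exactly one stationary point for each nonnegative multiplier. This point moves continuously, weak duality holds, and the Wolfe dual attains its maximum, but converse duality fails. The objective can be taken of class $C^{n-1,\alpha}$ for any given $\alpha<1$. There is no such weakly convex program when $n\le2$, or when the data are of class $C^{n-1,1}$.

2020 *Mathematics subject classification*: 90C46, 90C26, 26B35, 58K05.

## 1. Introduction and preliminaries

This paper concerns a nonlinear program on $\mathbb R^n$ and its Wolfe dual.

(P) Minimize $f_0(x)$ subject to $f_i(x)\le0$, $i=1,\dots,m$.

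(D) Maximize $L(\xi,\lambda)=f_0(\xi)+\sum_{i=1}^m\lambda_if_i(\xi)$ subject to $\lambda\in\mathbb R^m_+$ and

$$0\in\partial^*f_0(\xi)+\sum_{i=1}^m\lambda_i\,\partial^*f_i(\xi).\tag{Q}$$

Each $f_i$ is $\rho_i$-convex in the sense of Vial [15], that is, $f_i-\rho_i\|\cdot\|^2$ is convex. The number $\rho_i$ may be negative, which is the *weakly convex* case. The local subdifferential $\partial^*f_i(\xi)$ consists of the linear minorants of the directional derivative $f_i'(\xi,\cdot)$, and reduces to the gradient for a differentiable function. Put $\rho(\lambda)=\rho_0+\sum\lambda_i\rho_i$. We say that *converse duality holds* at a maximum $(a,\bar\lambda)$ of (D) if

$$f_i(a)\le0,\qquad \bar\lambda_if_i(a)=0,\qquad i=1,\dots,m.\tag{1}$$

Together with weak duality, $\inf(\mathrm P)\ge\sup(\mathrm D)$, this makes $a$ optimal for (P), with no duality gap.

Converses of Wolfe's theorem [17] for smooth programs were given by Mangasarian [10] and by Craven and Mond [3]. Jeyakumar [8, Theorem 4.1], building on [4], proved (1) for $\rho$-convex programs under two hypotheses. The first is that (Q) be *solvable near* $a$: for $\lambda$ near $\bar\lambda$ it has a solution $\xi(\lambda)$ which tends to $a$ as $\lambda\to\bar\lambda$. The second is the sign condition $\rho(\bar\lambda)\ge0$.

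The sign condition is natural for weak duality, but it is less clear that (1) needs it. For $C^2$ data with a nonsingular Lagrangian Hessian, (1) follows without any convexity from the envelope formula

$$\frac{\partial}{\partial\lambda_i}\,\bigl[L(\xi(\lambda),\lambda)\bigr]=f_i(\xi(\lambda)).\tag{2}$$

This formula also holds along continuous selections of minimizers [11] and, for smooth data, along Lipschitz selections of stationary points (see [14, Section 2.2]). One might therefore hope to drop the sign condition when (Q) has a continuous solution, at least if that solution is unique and weak duality is known to hold.

We show that this is impossible for $n\ge3$, even with $\rho(\lambda)=-\delta$ for an arbitrarily small $\delta>0$. In our example the whole feasible set of (D) is the graph of a continuous map on $[0,\infty)$. The dual objective can be smooth and strictly concave in $\lambda$, and yet (2) fails at every $\lambda$.

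The example rests on a strengthening of Whitney's function which is not constant on an arc of critical points [16]. Later constructions of such functions include those of Norton [13] and Hajłasz [7]. The usual method, Whitney's extension theorem, does not control the critical points away from the arc. Here that control is essential, since an additional stationary point would destroy uniqueness and could raise the value of (D). There are also counterexamples to Sard's theorem made of sums of monotone functions of one variable [5, 6], but they use products of Cantor sets and so give no continuous branch. We construct a function which increases strictly along a curve of critical points and has positive derivative, in one fixed direction, at every other point. We know of no earlier function with both properties.

Section 2 contains this construction and Section 3 the program. Section 4 shows that the example is best possible in its dimension, in its smoothness, and in the rate at which $\xi(\lambda)$ tends to $a$.

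We write $\|\cdot\|$ for the Euclidean norm, order $\mathbb R^n$ coordinatewise, and put $M(z)=\max_jz_j$. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, $\mathrm{Lip}_s$ is the class of functions which are locally $C^{k,\alpha}$. Thus $\mathrm{Lip}_n=C^{n-1,1}_{\rm loc}$. The letters $C$ and $c$ denote positive constants which may change from line to line.

We shall use Lieberman's regularized distance [9], with the observation that it preserves monotonicity. Fix a $C^\infty$ probability density $\varphi$ supported in $\|u\|\le1/8$.

**LEMMA 1.1.** *Let $A:\mathbb R^n\to[0,\infty)$ be 2-Lipschitz. For each $x$, the equation $r=\int A(x+ru)\varphi(u)\,du$ has exactly one solution $r=\tilde A(x)\ge0$, and $\frac45A\le\tilde A\le\frac43A$. On $\{A>0\}$ the function $\tilde A$ is $C^\infty$, with $\|D^j\tilde A\|\le C_jA^{1-j}$ for $j\ge1$, where $C_j$ does not depend on $A$. If a directional derivative $\partial_eA$ is negative almost everywhere on $\{A>0\}$, then $\partial_e\tilde A<0$ everywhere on that set.*

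PROOF. The integral $J(x,r)$ is $\frac14$-Lipschitz in $r$, and $J(x,0)=A(x)$. So there is a unique fixed point, and it satisfies $|r-A(x)|\le r/4$.

For $r>0$ the first derivatives of $J$ are averages of $\nabla A$ against smooth kernels of width $r$. Hence its derivatives of order $j\ge1$ are $O(r^{1-j})$. Since $1-\partial_rJ\ge3/4$, implicit differentiation gives the bounds on $D^j\tilde A$.

Finally, $A\ge r/2$ on the ball of integration, so $\partial_e\tilde A=\partial_eJ/(1-\partial_rJ)<0$. ∎

If $A$ is jointly continuous in $x$ and a parameter, then so is $\tilde A$, being the fixed point of a uniform contraction.

## 2. A monotone Whitney function

A function which increases in a direction with positive coordinates can increase along a curve only if the curve never returns behind an earlier point in that direction. We begin with a curve which obeys a quantitative form of this restriction and whose dimension can be close to $n$.

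**LEMMA 2.1.** *Let $n\ge2$ and $1<s<n$. There are a vector $\ell$ with positive coordinates and a continuous map $\gamma:\mathbb R\to\mathbb R^n$ such that $\gamma(t+1)=\gamma(t)+\ell$, $\|\gamma(t)\|\le C|t|^{1/s}$ for $|t|\le1$, and*

$$M(\gamma(\tau)-\gamma(\sigma))\ge c\,(\tau-\sigma)^{1/s}\qquad(\sigma\le\tau).\tag{3}$$

PROOF. The arc $\gamma([0,1])$ will consist of two large copies of itself, joined by a path into which small copies are inserted densely.

*The similarities.* For $0<\beta<\frac12$ put
$$\kappa=\beta^{1/n},\qquad\varepsilon=1-2\beta,\qquad\ell=(1,\kappa,\dots,\kappa^{n-1}),\qquad Sx=\kappa(x_n,x_1,\dots,x_{n-1}).$$
Then $S\ell=(\beta,\ell_2,\dots,\ell_n)$.

Let $q$ run through the dyadic rationals in $[0,1]$. For $q=0,1$ put $r_q=\kappa$ and $S_q=S$. If $q$ has reduced denominator $2^k$, $k\ge1$, put $r_q=\varepsilon4^{-k}$ and $S_qx=r_qx$. Each $S_q$ preserves the order and multiplies both $M$ and $\|\cdot\|_\infty$ by $r_q$. Since $\sum_{0<q<1}r_q=\varepsilon/2$, the vector $u=\ell-\sum_qS_q\ell$ has coordinates
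$$u_1=\varepsilon/2,\qquad u_j=-(1+\varepsilon/2)\ell_j\quad(j\ge2).$$

The sum
$$\sum_qr_q^s=2\beta^{s/n}+\varepsilon^s\sum_{k\ge1}2^{k-1}4^{-ks}$$
is continuous in $\beta$. Its limit as $\beta\to0$ is less than $\frac12$, and its limit as $\beta\to\frac12$ is $2^{1-s/n}>1$. Fix $\beta$ so that the sum equals 1.

Put $a_q=\sum_{q'<q}r_{q'}^s$ and $I_q=[a_q,a_q+r_q^s]$. These intervals are disjoint, are ordered like their indices, and have total length 1. Let $h:[0,1]\to[0,1]$ be the continuous nondecreasing function equal to $q$ on $I_q$. Let $\theta_q$ be the continuous function which is 0 to the left of $I_q$, affine on $I_q$, and 1 to the right of $I_q$; on $I_q$ it equals $(t-a_q)/r_q^s$.

*The arc.* Let $\mathcal C$ be the complete metric space of continuous maps $g:[0,1]\to\mathbb R^n$ with $0\le g\le\ell$, $g(0)=0$ and $g(1)=\ell$. Define

$$(\mathcal Tg)(t)=h(t)u+\sum_qS_q\,g(\theta_q(t)).\tag{4}$$

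The series converges uniformly, and $\mathcal Tg$ has end points $0$ and $\ell$. We check that $0\le\mathcal Tg\le\ell$.

For the first coordinate this follows from $u_1>0$. On $I_0$ we have $\mathcal Tg=Sg(\theta_0)$, and on $I_1$ we have $\mathcal Tg=\ell-S(\ell-g(\theta_1))$, so the bounds hold there. For any other $t$ and for $j\ge2$, write $h=h(t)$. Then
$$(\mathcal Tg)_j(t)=\ell_j\,[1-(1+\varepsilon/2)h+\vartheta],\qquad \sum_{q<h}r_q\le\vartheta\le\sum_{q\le h}r_q,$$
where the sums are restricted to $0<q<1$. At most $2^kh$ indices in $(0,h]$ have denominator $2^k$, so $\vartheta\le\varepsilon h$. By symmetry $\vartheta\ge\varepsilon/2-\varepsilon(1-h)$. Hence the bracket lies in $[0,1]$.

Thus $\mathcal T$ maps $\mathcal C$ into itself. For each $t$, at most one $\theta_q(t)$ lies in $(0,1)$, so $\mathcal T$ is a contraction with ratio $\max r_q<1$. Let $\gamma$ be its fixed point.

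*The end points.* For $0\le t\le1$ we claim that

$$\beta t^{1/s}\le\|\gamma(t)\|_\infty\le\kappa^{-1}t^{1/s},\qquad \beta t^{1/s}\le\|\ell-\gamma(1-t)\|_\infty\le\kappa^{-1}t^{1/s}.\tag{5}$$

If $t\ge\kappa^s$, then (4) shows that both vectors have first coordinate at least $\beta$. Both have $\|\cdot\|_\infty$-norm at most 1, so (5) holds. The case of smaller $t$ follows by iterating the identities
$$\gamma(\kappa^st)=S\gamma(t),\qquad \ell-\gamma(1-\kappa^st)=S(\ell-\gamma(1-t)).$$

*Inequality* (3). Let $0\le\sigma<\tau\le1$. If both points lie in one $I_q$, replace them by $\theta_q(\sigma)$ and $\theta_q(\tau)$. This divides both sides of (3) by $r_q$ and increases $\tau-\sigma$ by a factor bounded away from 1. After finitely many such steps, no $I_q$ contains both points. Then, for every $q$, either $\theta_q(\sigma)=0$ or $\theta_q(\tau)=1$.

By (4),
$$\gamma(\tau)-\gamma(\sigma)=\eta u+Z,\qquad \eta=h(\tau)-h(\sigma)\ge0,\qquad Z=\sum_qz_q,$$
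where $z_q=S_q[\gamma(\theta_q(\tau))-\gamma(\theta_q(\sigma))]\ge0$. By (5), $\|z_q\|_\infty\ge\beta\,|I_q\cap[\sigma,\tau]|^{1/s}$. Adding all coordinates, and using the subadditivity of $t^{1/s}$, we obtain
$$nM(Z)\ge\beta\sum_q|I_q\cap[\sigma,\tau]|^{1/s}\ge\beta(\tau-\sigma)^{1/s}.$$
Put $\Delta=M(\gamma(\tau)-\gamma(\sigma))$. The first coordinate gives $\Delta\ge\eta\varepsilon/2$, while $\|u\|_\infty\le2$ gives $\Delta\ge M(Z)-2\eta$. Hence $M(Z)\le(1+4/\varepsilon)\Delta$, which proves (3) on $[0,1]$.

Extend $\gamma$ by $\gamma(t+1)=\gamma(t)+\ell$. If $(\sigma,\tau)$ contains integers, cut it at these points. The increment over each piece is a nonnegative vector bounded below as in (5), and adding coordinates again gives (3). The bound on $\|\gamma(t)\|$ also follows from (5). ∎

**THEOREM 2.1.** *Let $n\ge2$ and $1<s<n$. Take $\gamma$ and $\ell$ from Lemma 2.1, and put $\Gamma=\gamma(\mathbb R)$ and $e=\ell/\|\ell\|$. There is a function $W\in\mathrm{Lip}_s(\mathbb R^n)$, of class $C^\infty$ off $\Gamma$, such that*

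(i) *$W(\gamma(t))=t$ and $\nabla W(\gamma(t))=0$ for all $t\in\mathbb R$;*

(ii) *$\partial_eW(x)>0$ for all $x\notin\Gamma$;*

(iii) *$W(x+\ell)=W(x)+1$, and $W$ is linear outside a cylinder with axis $\mathbb Re$.*

PROOF. For each $t$ we build a step function, monotone in the direction $e$, which separates the part of $\Gamma$ before $\gamma(t)$ from the part after it. We then integrate over $t$.

*One-sided distances.* Put $N(z)=\big\|z-\|z\|e\big\|$. This function is 2-Lipschitz and vanishes exactly on the ray $\mathbb R_+e$. Off the ray it is smooth, and differentiating $N^2=2\|z\|(\|z\|-\langle z,e\rangle)$ gives
$$\partial_eN=-\frac{N^3}{4\|z\|^3}<0.$$
Define
$$A_t(x)=\min_{\tau\ge t}N(x-\gamma(\tau)),\qquad B_t(x)=\min_{\sigma\le t}N(\gamma(\sigma)-x).$$
Since $\gamma(t)-t\ell$ is bounded, $\Gamma$ is closed and the minima are attained. Both functions are continuous in $(t,x)$ and 2-Lipschitz in $x$.

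At a point where $A_t$ is positive and differentiable, its gradient equals that of a function attaining the minimum. Hence $\partial_eA_t<0$ almost everywhere on $\{A_t>0\}$. Likewise $\partial_eB_t>0$ almost everywhere on $\{B_t>0\}$.

Write $d(x)=\operatorname{dist}(x,\Gamma)$. The basic estimate is the following: if $\sigma\le\tau$, $N(x-\gamma(\tau))\le r$ and $N(\gamma(\sigma)-x)\le r$, then

$$\tau-\sigma\le Cr^s\quad\text{and}\quad d(x)\le Cr.\tag{6}$$

Indeed, put $R=\|x-\gamma(\tau)\|+\|\gamma(\sigma)-x\|$. By the definition of $N$, the vector $\gamma(\tau)-\gamma(\sigma)$ is within $2r$ of $-Re$. So (3) gives
$$0\le c(\tau-\sigma)^{1/s}\le2r-R\min_je_j,$$
and both assertions follow. In particular, for every $t$,

$$\min\{A_t(x),B_t(x)\}\le2d(x),\qquad\max\{A_t(x),B_t(x)\}\ge c\,d(x).\tag{7}$$

The first inequality holds because a nearest point of $\Gamma$ belongs to one of its two halves.

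*Definition of $W$.* Choose a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,\frac13]$, $\chi=1$ on $[\frac23,\infty)$, and $\chi'>0$ in between. For $x\notin\Gamma$ put
$$\Theta_t(x)=\frac{\tilde B_t(x)}{\tilde A_t(x)+\tilde B_t(x)},\qquad H_t(x)=\chi(\Theta_t(x)).$$
As $t\to-\infty$, $A_t$ stays bounded and $B_t\to\infty$, locally uniformly in $x$. As $t\to+\infty$ the roles are reversed. So, locally uniformly in $x$, $H_t=1$ for large negative $t$ and $H_t=0$ for large positive $t$. Set

$$W(x)=t_0+\int_{t_0}^\infty H_t(x)\,dt-\int_{-\infty}^{t_0}(1-H_t(x))\,dt\qquad(x\notin\Gamma).\tag{8}$$

This does not depend on $t_0$. On $\Gamma$ set $W(\gamma(t))=t$, which is unambiguous by (3). Since $H_{t+1}(x+\ell)=H_t(x)$, we have $W(x+\ell)=W(x)+1$.

*Estimates off $\Gamma$.* Fix $x\notin\Gamma$ and let $E(x)=\{t:\frac13\le\Theta_t(x)\le\frac23\}$. If $t\notin E(x)$, then $H_t$ is constant near $x$. If $t\in E(x)$, then $A_t(x)$ and $B_t(x)$ are comparable to each other, and by (7) both are comparable to $d(x)$. Lemma 1.1 then shows that $H_t$ is smooth near $x$, with $\|D^jH_t(x)\|\le C_jd(x)^{-j}$.

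If $t_1<t_2$ lie in $E(x)$, apply (6) to the parameters $\sigma\le t_1$ and $\tau\ge t_2$ which attain $B_{t_1}(x)$ and $A_{t_2}(x)$. This gives $t_2-t_1\le Cd(x)^s$. Differentiating (8) under the integral sign, we find that $W$ is $C^\infty$ off $\Gamma$ and

$$\|D^jW(x)\|\le C_j\,d(x)^{s-j},\qquad j\ge1.\tag{9}$$

By Lemma 1.1, applied in the directions $e$ and $-e$, we have $\partial_eH_t(x)\ge0$ for all $t$, with strict inequality when $\frac13<\Theta_t(x)<\frac23$. Such $t$ form a nonempty open set, because $\Theta_t(x)$ is continuous in $t$ and has limits 1 and 0. This proves (ii).

*Behaviour at $\Gamma$.* We claim that

$$|W(x)-t_0|\le C\|x-\gamma(t_0)\|^s\qquad(x\in\mathbb R^n,\ t_0\in\mathbb R).\tag{10}$$

For $x\in\Gamma$ this follows from (3). Otherwise let $r=\|x-\gamma(t_0)\|$ and $t>t_0$. Then $B_t(x)\le N(\gamma(t_0)-x)\le2r$. If $H_t(x)>0$, it follows that $A_t(x)\le Cr$, and (6) with $\sigma=t_0$ gives $t-t_0\le Cr^s$. So the first integral in (8) is at most $Cr^s$. The second is treated symmetrically, and (10) follows.

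Write $s=k+\alpha$ with $0<\alpha\le1$. By (10), $W$ is differentiable on $\Gamma$ with zero gradient. By (9) and induction, $W$ is $C^k$ and its derivatives of orders $1,\dots,k$ vanish on $\Gamma$.

Take two points $x,x'$. If $\|x-x'\|\ge d(x)/2$, then (9) bounds both $D^kW(x)$ and $D^kW(x')$ by $C\|x-x'\|^\alpha$. Otherwise, integrating $D^{k+1}W$ along the segment bounds their difference by
$$Cd(x)^{\alpha-1}\|x-x'\|\le C\|x-x'\|^\alpha.$$
Thus $W\in\mathrm{Lip}_s$, and (i) holds.

Finally, let $\zeta:\mathbb R^n\to[0,1]$ be smooth, constant in the direction $e$, equal to 1 near $\Gamma$, and zero outside a cylinder with axis $\mathbb Re$. Replace $W$ by
$$\zeta W+(1-\zeta)\langle x,\ell\rangle/\|\ell\|^2.$$
Since $\partial_e\zeta=0$, this preserves all the properties obtained so far, and it gives (iii). ∎

REMARK 2.1. The function $W$ is strictly increasing on every line parallel to $e$. Indeed, it is nondecreasing there, and if it were constant on a segment then that segment would lie in $\Gamma$, where $W$ is injective. Nevertheless each of its level sets contains exactly one critical point. By Bates's form of Sard's theorem [1], the critical values of a $C^{n-1,1}$ function on $\mathbb R^n$ form a null set, so $s=n$ is impossible.

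## 3. The failure of converse duality

We now use $W$ to build a program whose dual objective is prescribed in advance.

**THEOREM 3.1.** *Let $n\ge3$, $2\le s<n$ and $\delta>0$. Let $v$ be a $C^\infty$ function on $\mathbb R$, with $v'$ and $v''$ bounded, whose maximum over $[0,\infty)$ is attained at $\bar\lambda$. There are a $(-\delta)$-convex function $f_0\in\mathrm{Lip}_s(\mathbb R^n)$ and an affine function $f_1$ such that, with $m=1$, the following hold.*

(i) *For every $\lambda\ge0$, (Q) has exactly one solution $\xi(\lambda)\in\mathbb R^n$. The map $\xi$ is continuous, and $\|\xi(\lambda)-\xi(\bar\lambda)\|=O(|\lambda-\bar\lambda|^{1/s})$ as $\lambda\to\bar\lambda$.*

(ii) *$L(\xi(\lambda),\lambda)=v(\lambda)$ for every $\lambda\ge0$. Hence (D) attains its global maximum at $(\xi(\bar\lambda),\bar\lambda)$.*

(iii) *$f_1(\xi(\lambda))>\max\{1,|v'(\lambda)|\}$ for every $\lambda\ge0$. Hence (1) fails, and (2) fails at every $\lambda$.*

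(iv) *(P) has a strictly feasible point, and $\max(\mathrm D)+1\le\inf(\mathrm P)<\infty$.*

PROOF. Take $W$, $\gamma$ and $e$ from Theorem 2.1. Replace $W$ by $W+\bar\lambda$ and $\gamma(t)$ by $\gamma(t-\bar\lambda)$. We still have $W(\gamma(t))=t$, and now $\|\gamma(t)-\gamma(\bar\lambda)\|=O(|t-\bar\lambda|^{1/s})$. Since $s\ge2$, Theorem 2.1(iii) shows that $\nabla W$ is bounded, Lipschitz, and constant outside a cylinder with axis $\mathbb Re$.

*The data.* Choose $p$ and $p'$ so that $e,p,p'$ are orthonormal, and fix $c_1>\max\{1,\sup|v'|\}$. The function $\langle p,\cdot\rangle$ is bounded on $\Gamma$. So for suitable constants $c_0$ and $c_2$,
$$f_1(x)=\langle p,x\rangle+c_0\quad\text{satisfies}\quad c_1<f_1<c_2\ \text{ on }\Gamma.$$
We need three convex $C^\infty$ functions of one variable.

- Let $\Omega\ge0$ be Lipschitz, with zero set exactly $[c_1,c_2]$. After multiplication by a large constant, $\Omega(z)\ge c_1+|z|$ for $z\le0$, and $\Omega(z)-z$ is bounded below on $\mathbb R$.
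- Let $\mu$ satisfy $\mu(t)=t$ for $t\ge0$, $\mu>-1$ and $0<\mu'\le1$, with $\mu''$ bounded.
- Let $b(y)=y+\sqrt{1+y^2}$, so that $b>0$ and $0<b'<2$.

Write $T=\mu(W(x))$ and $y=\langle p',x\rangle$. With a constant $K\ge3$ to be chosen, put

$$f_0=v(T)-Tf_1+\bigl(T+K+b(y)\bigr)\,\Omega(f_1).\tag{11}$$

This is a smooth function of $x$ and $W(x)$, so $f_0\in\mathrm{Lip}_s$.

*Stationary points.* Put $\Lambda=v'(T)-f_1+\Omega(f_1)$. Then

$$\nabla_xL=\Lambda\nabla T+\bigl[\lambda-T+(T+K+b(y))\Omega'(f_1)\bigr]p+\Omega(f_1)b'(y)\,p'.\tag{12}$$

Suppose that this vanishes at a point $x\notin\Gamma$. Its component along $e$ is $\Lambda\mu'(W)\partial_eW$, so $\Lambda=0$. Its component along $p'$ then gives $\Omega(f_1)=0$. But now $f_1\ge c_1$ and $\Lambda=v'(T)-f_1<0$, a contradiction.

At $x=\gamma(t)$ we have $\nabla T=0$ and $\Omega(f_1)=\Omega'(f_1)=0$. So (12) reduces to $(\lambda-\mu(t))p$. For $\lambda\ge0$ this vanishes exactly when $t=\lambda$. Thus (i) holds with $\xi(\lambda)=\gamma(\lambda)$. At this point (11) gives $f_0=v(\lambda)-\lambda f_1$, which is (ii). Assertion (iii) follows from the choice of $c_1$.

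*The primal value.* Let $f_1(x)\le0$, so that $\Omega=\Omega(f_1)\ge c_1+|f_1|$. Then
$$f_0\ge v(0)-c_1|T|+T(|f_1|+\Omega)+K\Omega.$$
If $T\ge0$, this is at least $v(0)+K\Omega$. If $-1<T<0$, it is at least $v(0)+(K-3)\Omega$. Hence $\inf(\mathrm P)\ge v(0)+(K-3)c_1$. The constraint is a nonconstant affine function, so (iv) holds when $K$ is large.

*Weak convexity.* The gradient of $f_0$ is locally Lipschitz. Write $w\odot w'=w\otimes w'+w'\otimes w$. Almost everywhere,
$$\begin{aligned}D^2f_0={}&\Lambda\mu'(W)D^2W+v''(T)\nabla T\otimes\nabla T+(\Omega'-1)\nabla T\odot p+\Omega'b'\,p\odot p'\\&+\Lambda\mu''(W)\nabla W\otimes\nabla W\\&+(T+K+b)\Omega''\,p\otimes p+\Omega b''\,p'\otimes p'.\end{aligned}$$
The terms in the first line are bounded; for the first of them, note that $D^2W$ is supported in a cylinder on which $f_1$, and hence $\Lambda$, is bounded. The second line is bounded below, because $\Lambda$ is bounded below and $0\le\mu''\le C$. The third line is positive semidefinite. Hence $f_0+C\|\cdot\|^2$ is convex for some $C$.

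Finally replace $f_i(x)$ by $f_i(x/R)$, $i=0,1$, where $R^2\ge C/\delta$. The objective becomes $(-\delta)$-convex, the stationary points are multiplied by $R$, and (i)–(iv) are unchanged. ∎

REMARK 3.1. Take $v(\lambda)=-\sqrt{1+(\lambda-1)^2}$. After elimination of $\xi$, (D) is the maximization of an analytic, strictly concave function of one variable. Weak duality holds, and so does every hypothesis of [8, Theorem 4.1], except that $\rho(\bar\lambda)=-\delta$. Yet there is a duality gap. Moreover (P) has no local minimizer, since one would be a Kuhn–Tucker point and hence one of the infeasible points $\xi(\lambda)$.

## 4. Converse duality without the sign condition

It remains to show that the restrictions in Theorem 3.1 are necessary. We use two lemmas of Morse–Sard type. The first is a density argument of the kind used in [1]. The second adapts Morse's decomposition [12] by keeping one coordinate $t$ free throughout.

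**LEMMA 4.1.** *Let $n\ge2$ and $E\subset\mathbb R^n$, and let $g:E\to\mathbb R$ satisfy $|g(y)-g(y')|\le C\|y-y'\|^n$. Then $g(E)$ has measure zero.*

PROOF. Extending $g$ to the closure and cutting $E$ into bounded parts, we may assume that $E$ is compact. Covering by cubes shows that $g$ maps null sets to null sets.

Let $y$ be a density point of $E$, and let $k$ be a positive integer. If $y'\in E$ is close enough to $y$, then each point $y+(j/k)(y'-y)$, $0<j<k$, is within $\|y'-y\|/k$ of $E$. Summing along the resulting chain gives
$$|g(y')-g(y)|\le C3^nk^{1-n}\|y'-y\|^n.$$
Hence $|g(y')-g(y)|=o(\|y'-y\|^n)$.

Given $\varepsilon>0$, Vitali's theorem now covers $E$, up to a null set, by disjoint balls $B$ centred in $E$, of radius at most 1, with $\operatorname{diam}g(E\cap B)\le\varepsilon|B|$. Their total volume is bounded independently of $\varepsilon$. ∎

**LEMMA 4.2.** *Let $d\ge0$ and $k\ge1$ be integers, let $U\subset\mathbb R^d\times\mathbb R$ be open, and let $A\subset U$. Then $A$ is a countable union of sets $\Phi(E)$ with the following properties. The set $E$ lies in a compact convex set $B\subset\mathbb R^{d'}\times\mathbb R$, where $d'\le d$. The map $\Phi:B\to U$ is Lipschitz and preserves the last coordinate. For every $g\in\mathrm{Lip}_k(U)$ vanishing on $A$, there is a constant $C$ such that*

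$$|g(\Phi(z'))|\le C\bigl(\|z'-z\|^k+|t'-t|\bigr)\qquad\bigl(z=(y,t)\in E,\ z'=(y',t')\in B\bigr).\tag{13}$$

PROOF. We use induction on $d+k$. If $d=0$ or $k=1$, cover $U$ by countably many closed balls contained in it, and take $\Phi$ to be the identity.

Otherwise, write points of $U$ as $(x,t)$. Let $A'$ be the set of points of $A$ at which $\nabla_xg=0$ for every $g\in\mathrm{Lip}_k(U)$ vanishing on $A$. Decompose $A'$ using the case $(d,k-1)$. For such a $g$, the components of $\nabla_xg$ satisfy (13) with exponent $k-1$, and $\partial_tg$ is bounded on $\Phi(B)$. Along the path $\Phi(z+\theta(z'-z))$, $0\le\theta\le1$, the $x$-speed is at most $C\|z'-z\|$ and the $t$-speed is $|t'-t|$. Integration along this path gives (13).

Near a point of $A\setminus A'$, the implicit function theorem places $A$ in a graph on which one coordinate of $x$ is a $\mathrm{Lip}_k$ function of the others and of $t$. Let $\Psi$ parametrize this graph. Decompose $\Psi^{-1}(A)$ using the case $(d-1,k)$, which applies to the functions $g\circ\Psi$, and compose the resulting maps with $\Psi$. Countably many such graphs cover $A\setminus A'$. ∎

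**THEOREM 4.1** (*Converse duality*). *Let each $f_i$ be $\rho_i$-convex on $\mathbb R^n$, with no restriction on the numbers $\rho_i$, and let $(a,\bar\lambda)$ be a local maximum of (D). Suppose that (Q) has a continuous solution $\xi(\lambda)$ on a neighbourhood of $\bar\lambda$ in $\mathbb R^m_+$, with $\xi(\bar\lambda)=a$. Then (1) holds in each of the following cases:*

(a) *$n\le2$;*

(b) *$n\ge3$ and every $f_i$ belongs to $\mathrm{Lip}_n$.*

PROOF. Fix $i$. Let $\lambda(t)$ be obtained from $\bar\lambda$ by adding $\pm t$ to its $i$th coordinate, where $0\le t\le t_0$ with $t_0$ small, and the minus sign is allowed only if $\bar\lambda_i>0$. Put
$$G=\pm f_i,\qquad x(t)=\xi(\lambda(t)),\qquad V(t)=L(x(t),\lambda(t)),$$
$$w(t)=V(t)-\int_0^tG(x(\tau))\,d\tau.$$
It suffices to prove that $w$ is constant. For then $G(a)=V'(0+)\le0$, and the two choices of sign give (1).

Suppose that $w$ is not constant. Only absolute values of its increments will be estimated, so we may change its sign and assume that $w(t_1)-\varepsilon t_1>w(0)$ for some $t_1$ and some $\varepsilon>0$. Put $\hat w(t)=w(t)-\varepsilon t$. Let $J$ be the set of first times at which $\hat w$ takes the values in $[\hat w(0),\hat w(t_1)]$. Then $\hat w(J)$ has positive measure, and $\hat w$ is increasing on $J$. Therefore

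$$|w(t')-w(t)|=|\hat w(t')-\hat w(t)|+\varepsilon|t'-t|\qquad(t,t'\in J).\tag{14}$$

Let $\omega$ be the modulus of continuity of $G(x(\cdot))$. In each case we show that $\hat w(J)$ is null, which is a contradiction.

(a) By $\rho$-convexity [8, Lemma 3.2], every feasible point $(\xi,\lambda)$ of (D) satisfies
$$L(x,\lambda)\ge L(\xi,\lambda)+\rho(\lambda)\|x-\xi\|^2\qquad(x\in\mathbb R^n).$$
Applying this at $t$ and at $t'$, with $r=\|x(t')-x(t)\|$, gives
$$(t'-t)G(x(t'))-Cr^2\le V(t')-V(t)\le(t'-t)G(x(t))+Cr^2.$$
Hence $|w(t')-w(t)|\le Cr^2+\omega(|t'-t|)\,|t'-t|$. Cut $J$ into finitely many parts so short that $\omega\le\varepsilon$ on each. On each part, (14) gives
$$|\hat w(t')-\hat w(t)|\le C\|x(t')-x(t)\|^2.$$
So on that part $\hat w(t)$ is a function of $x(t)$ to which Lemma 4.1 applies, after embedding $\mathbb R$ in $\mathbb R^2$ if $n=1$.

(b) Apply Lemma 4.2 to $A=\{(x(t),t):t\in J\}$, with $d=n$ and $k=n-1$. The components of $\nabla_xL(x,\lambda(t))$ belong to $\mathrm{Lip}_{n-1}$ and vanish on $A$, while $\partial_t[L(x,\lambda(t))]=G(x)$.

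Let $z=(y,t)$ and $z'=(y',t')$ lie in one of the sets $E$. Along the path $\Phi(z+\theta(z'-z))$, the function $G$ differs from $G(x(t))$ by at most $C\|z'-z\|$. Integrating the derivative of $L$ along this path and using (13), we obtain
$$|w(t')-w(t)|\le C\|z'-z\|^n+\bigl(C\|z'-z\|+\omega(|t'-t|)\bigr)|t'-t|.$$
Cut $E$ into finitely many parts of such small diameter that the right side is at most $C\|y'-y\|^n+\varepsilon|t'-t|$. On each part, (14) gives
$$|\hat w(t')-\hat w(t)|\le C\|y'-y\|^n,\qquad y,y'\in\mathbb R^{d'}\subset\mathbb R^n.$$
Lemma 4.1 applies again, and there are only countably many parts in all. ∎

**COROLLARY 4.1.** *Let $s\ge2$. Consider the weakly convex programs on $\mathbb R^n$ with data in $\mathrm{Lip}_s$ for which (Q) has a unique solution for every $\lambda\ge0$, depending continuously on $\lambda$. Converse duality holds at every dual maximum of every such program if and only if $s\ge n$.*

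PROOF. Combine Theorems 3.1 and 4.1. ∎

The rate in Theorem 3.1(i) cannot be improved either.

**THEOREM 4.2.** *Let $s\ge2$, let every $f_i$ belong to $\mathrm{Lip}_s(\mathbb R^n)$, and let $(a,\bar\lambda)$ be a local maximum of (D). Suppose that, for $\lambda\in\mathbb R^m_+$ near $\bar\lambda$, (Q) has a solution with $\|\xi(\lambda)-a\|=o(\|\lambda-\bar\lambda\|^{1/s})$. Then (1) holds.*

PROOF. Use $G$, $x(t)$ and $V$ as in the proof of Theorem 4.1. Put $F=L(\cdot,\bar\lambda)-L(a,\bar\lambda)$ and $r=\|x(t)-a\|$. Write $s=k+\alpha$ with $0<\alpha\le1$, and let $P$ be the Taylor polynomial of $F$ at $a$ of degree $k$. Since $\nabla F(x(t))=-t\nabla G(x(t))$, we have $\nabla P(x(t))=O(t+r^{s-1})$.

The Bochnak–Łojasiewicz inequality [2] states that a real analytic function $P$ with $P(a)=0$ satisfies $|P(x)|\le C\|x-a\|\,\|\nabla P(x)\|$ near $a$. It follows that $F(x(t))=O(rt+r^s)=o(t)$. Hence
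$$0\ge V(t)-V(0)=F(x(t))+tG(x(t))=tG(a)+o(t),$$
so $G(a)\le0$, and (1) follows as before. ∎

REMARK 4.1. In Theorem 4.1, continuity of $\xi$ on a neighbourhood cannot be weakened to solvability near $a$, even for $n=m=1$ and $C^\infty$ data. Let $\psi\ge0$ be smooth with compact support, and suppose that its zeros and the points where it is positive both accumulate at 0 from either side. Put
$$g(x)=(1+x)\int_0^x\psi,\qquad f_1(x)=1+x,\qquad f_0=g-f_1.$$
Then $f_0''$ is bounded, (Q) reads $\lambda=1-g'(\xi)$, and the dual objective equals $-(1+\xi)^2\psi(\xi)$. So $(0,1)$ maximizes (D). At a zero $x\ne0$ of $\psi$, the number $g'(x)$ has the sign of $x$. Hence $g'$ maps every neighbourhood of 0 onto a neighbourhood of 0, and (Q) is solvable near 0. But $f_1(0)=1$.
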